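\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\LL}{\mathcal L}
\newcommand{\DE}{\boldsymbol\Delta_E}
\newcommand{\DR}{\boldsymbol\Delta_{\rm rep}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{\LARGE\bf Necessary and Sufficient Conditions for Feedback Equivalence of Square Invertible Linear Plants to Systems That Are Stable under Structured Negative Imaginary Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a linear controller can make a minimal, square, invertible, strictly proper linear plant stable under every structured strictly negative imaginary uncertainty of bounded DC gain. As usual in feedback equivalence, the controller uses the state and the new input, and the closed-loop transfer matrix must be invertible. The uncertainty may have any number of independent, possibly overlapping, blocks. The problem is solvable exactly when the plant has no zero at the origin or in the open right half-plane and has suitable block triangular forms at infinity and at its imaginary zeros. The diagonal blocks must have relative degree at most two in the first case and semisimple zeros in the second. Frequency dependent $D$-scalings are lossless for this synthesis problem. When it is solvable, static feedback suffices for minimum phase plants, but not in general. For a repeated scalar uncertainty, the bound of two applies only to the average relative degree. For plants with $CB=0$ and independent blocks, we also characterize robust stabilizability when the output of the uncertainty is not measured.
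\end{abstract}

\section{INTRODUCTION}
Negative imaginary (NI) systems theory \cite{LP,PL,XPL} describes systems such as flexible structures with colocated force actuators and position sensors. Its main result reduces the stability of a loop containing an NI system and a strictly negative imaginary (SNI) system to a DC gain condition. Khong, Zhao and Lanzon \cite[Theorem 8]{KZL} proved a converse. A stable system $R$ tolerates every SNI uncertainty $\Delta$ with $\Delta(\infty)\ge0$ and $\Delta(0)\le\gamma I$ if and only if $R$ is NI and $R(0)<\gamma^{-1}I$. For unstructured uncertainty, robust design therefore amounts to making the closed loop NI.

Shi, Petersen and Vladimirov \cite{SPV} found the plants for which this can be done, in analogy with the passivity results of \cite{SKS,BIW}. A minimal plant with no zero at the origin can be made NI by a law $u=K_xx+K_vv$ exactly when, after an output transformation, it has relative degree at most two and is weakly minimum phase. Classes of nonlinear plants are treated in \cite{SPV2,SPV3}, and Riccati conditions for output feedback are given in \cite{DP}. In all of these works the goal is an NI closed loop.

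Often, however, the uncertainty is structured. It may consist of separate flexible appendages, or of separately designed controllers on the edges of a network \cite{WLP}. The NI property is then no longer necessary, so the results above do not say which plants can be made robustly stable. This is a $\mu$-synthesis problem. Its analysis counterpart goes back to the absolute stability of two-ports \cite{Llew}, and bounds for structured phase uncertainty appear in \cite{WS}. In general, $D$-scaling tests can be conservative for four or more blocks \cite{PD}, computing $\mu$ is NP-hard \cite{TO}, and few synthesis problems have been solved exactly \cite{Young}.

We solve this problem for minimal, square, invertible plants and finite-dimensional linear time-invariant controllers. With independent blocks, the uncertainty divides the $p$ outputs into clusters. Apart from the exclusion of zeros at the origin and in the open right half-plane, the condition is that the clusters can be ordered so that each has relative degree at most two when the earlier ones are held at zero. A similar condition is needed at each imaginary zero, possibly with another ordering (Theorem \ref{thm:main}). If the same scalar uncertainty acts in every channel, only the average relative degree is restricted (Theorem \ref{thm:rep}). In both cases the plant can have a zero at infinity of order $p+1$.

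The main contribution is an exact solution for any number of blocks. Given the imaginary zeros, the criterion is tested by solving linear equations, and for one full block it reduces to the conditions of \cite{SPV}. Whenever a solution exists, there is one that satisfies a $D$-scaled NI inequality. Static feedback is enough for minimum phase plants (Theorem \ref{thm:static}), but an example shows that it can otherwise fail. These results, like those of \cite{SPV}, let the controller use the signal produced by the uncertainty. Theorem \ref{thm:unmeasured} dispenses with this signal for plants with $CB=0$ and independent blocks, and is again necessary and sufficient.

Several tools are borrowed. The triangular forms are local versions of those used for triangular decoupling and the interactor \cite{MW,WF}. Lightly damped modes serve as test uncertainties in \cite{KZL}. Scaling by a maximal cycle mean comes from min-plus eigenvalue perturbation theory \cite{ABG}. Lemma \ref{lem:sym} uses the Rayleigh difference method for stable polynomials \cite{Bra,AV}, and is close to \cite[Theorem 6.4]{AV}.

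Section \ref{sec:pre} collects background material. Section \ref{sec:main} treats independent blocks and Section \ref{sec:rep} treats a repeated scalar. Section \ref{sec:control} considers stabilization without measuring the uncertainty. Examples and conclusions are in Sections \ref{sec:ex} and \ref{sec:con}.

\textbf{Notation}: $\He X=(X+X^*)/2$, and $\Cp$ is the closed right half-plane together with $\infty$. $\RH$ is the set of real-rational matrices with no pole in $\Cp$. A square matrix in $\RH$ is a \emph{unit} if its determinant has no zero in $\Cp$. At a point $\zeta\in\Cp$ we use the local variable
\[
t=s-\zeta\quad(\zeta\ne\infty),\qquad t=1/s\quad(\zeta=\infty).
\]
For $\zeta\in j\mathbb R\cup\{\infty\}$, the real parts of $s$ and $t$ have the same sign. $\mathcal O_\zeta$ is the ring of complex rational functions with no pole at $\zeta$. A \emph{local unit} is a square matrix over $\mathcal O_\zeta$ that is nonsingular at $\zeta$.

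\section{PRELIMINARIES}\label{sec:pre}
Only stable NI systems are needed.

\begin{definition}(NI and SNI Systems) \cite{LP}
A square $\Delta\in\RH$ is NI if $j[\Delta(j\omega)-\Delta(j\omega)^*]\ge0$ for all $\omega\in(0,\infty)$. It is SNI if this inequality is strict.
\end{definition}

\begin{lemma}\label{lem:pr}
If $\Delta$ is NI, then $\Delta(0)$ is symmetric. If also $\kappa I\ge\Delta(0)$, then $\He[(\kappa I-\Delta(s))/s]\ge0$ on $\Cp\setminus\{0\}$.
\end{lemma}
\begin{IEEEproof}
The matrix $j[\Delta(0)-\Delta(0)^T]$ is positive semidefinite with zero trace, so it vanishes. The function $(\Delta(0)-\Delta(s))/s$ is in $\RH$ and has positive semidefinite Hermitian part on $j\mathbb R$. By the minimum principle, the same holds on $\Cp$. Now add $(\kappa I-\Delta(0))/s$.
\end{IEEEproof}

\begin{lemma}(Static Realization) \cite{HH}\label{lem:hh}
Let $(A_0,B)$ be controllable, and let $(sI-A_0)^{-1}B=S(s)\Lambda(s)^{-1}$ be a right coprime polynomial factorization. Let $U$ be real-rational and proper, with $U(\infty)$ nonsingular. Then $U=K_v^{-1}[I-K(sI-A_0)^{-1}B]$ for some real constant matrices $K,K_v$ if and only if $U\Lambda$ is polynomial.
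\end{lemma}

We also use three classical facts.
\begin{itemize}
\item Over $\mathcal O_\zeta$, a square matrix with nonzero determinant can be made lower triangular by a local unit on the right. With local units on both sides it takes the Smith form $\diag(t^{k_1},\dots,t^{k_p})$. For real matrices and $\zeta=\infty$, the factors can be chosen real.
\item Near any point, the eigenvalues of a rational matrix are given by convergent Puiseux series.
\item (Hurwitz) On a connected open subset of $\mathbb C^k$, a locally uniform limit of nonvanishing holomorphic functions is nonvanishing or identically zero.
\end{itemize}

\section{FEEDBACK EQUIVALENCE UNDER INDEPENDENT SNI BLOCKS}\label{sec:main}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. Throughout, it is minimal and $\det[C(sI-A)^{-1}B]\not\equiv0$. Fix $K_0$ such that $A_0=A+BK_0$ is Hurwitz, and put
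\[
P(s)=C(sI-A_0)^{-1}B,\qquad G_0(s)=sP(s).
\]
Both are in $\RH$. Another choice of $K_0$ multiplies $P$ on the right by a unit, which affects none of the conditions below. The finite zeros of $\det P$ in $\Cp$ are the zeros of the plant there. All the theorems involve the condition
\begin{equation}\label{eq:Z}
\det P(s)\ne0\quad\text{for }s=0\text{ and for }\Re s>0.
\end{equation}
Let $\Sigma$ consist of $\infty$ and the nonzero imaginary zeros of the plant. For $\zeta\in\Sigma$, let $\nu_\zeta\ge0$ be the order of vanishing of $\det G_0$ at $\zeta$. By the \emph{relative degrees} $r_1,\dots,r_p$ of $P$ we mean the exponents in its Smith form at infinity. They are the entries of the relative degree vector whenever one exists after an output transformation. Note that $\nu_\infty=r_1+\dots+r_p-p$.

Fix $\gamma>0$. Let $\mathcal N$ be the set of SNI matrices $\Delta$, of any size, with $\Delta(\infty)\ge0$ and $\Delta(0)\le\gamma I$. Let $E_e\in\mathbb R^{p\times q_e}$, $e=1,\dots,m$, be matrices whose columns together span $\mathbb R^p$. We consider two uncertainty classes:
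\begin{align*}
\DE&=\Big\{\sum_{e=1}^mE_e\Delta_e(s)E_e^T:\ \Delta_e\in\mathcal N\Big\},\\
\DR&=\{\delta(s)I:\ \delta\in\mathcal N\text{ scalar}\}.
\end{align*}
The first includes block diagonal uncertainty with any number of full blocks. It also includes network uncertainty, for which the $E_e$ are the columns of a grounded incidence matrix.

\begin{definition}\label{def:eq}
The plant (\ref{eq:plant}) is \emph{feedback equivalent to a robustly stable system} for a given class if some proper real-rational controller
\begin{equation}\label{eq:ctrl}
u=K_x(s)x+K_v(s)v
\end{equation}
has the following properties. The closed loop is internally stable. Its transfer matrix $R$ from $v$ to $y$ satisfies $\det R\not\equiv0$. Finally, $R$ is \emph{robustly stable}: $I-\Delta R$ is a unit for every $\Delta$ in the class.
\end{definition}

The last property means that the loop $v=\Delta y$ is internally stable. The condition $\det R\not\equiv0$ prevents the controller from disconnecting $v$. Every internally stable closed loop has the form $R=PQ$, where $Q\in\RH$ is the transfer matrix from $v$ to $u-K_0x$. Conversely, $u=K_0x+Q(s)v$ realizes any such $R$.

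We normalize $\DE$ as follows. Form $E_0$ from $p$ independent columns of the $E_e$, and replace $(B,C,E_e)$ by $(BE_0,E_0^TC,E_0^{-1}E_e)$. This is only a change of input and output coordinates. From now on, therefore, every standard basis vector is a column of some $E_e$.

Let $\Gamma$ be the graph on $\{1,\dots,p\}$ that joins $a\ne b$ when rows $a$ and $b$ of some $E_e$ are both nonzero. Its $N$ connected components are called \emph{clusters}, and matrices are partitioned accordingly. Every $\Delta\in\DE$ is block diagonal. Hence it commutes with every \emph{scaling} $D=\diag(d_1I,\dots,d_NI)$, $d_i\neq0$.

\begin{definition}\label{def:adm}
An ordering of the clusters is \emph{admissible at} $\zeta\in\Sigma$ if there is a matrix $X$ over $\mathcal O_\zeta$ such that, in this ordering, $G_0X$ is block lower triangular with diagonal blocks $tI$.
\end{definition}

\begin{lemma}\label{lem:local}
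Fix an ordering and a local unit $V$ such that $G_0V$ is block lower triangular, with diagonal blocks $G_i$. The ordering is admissible at $\zeta$ if and only if no $tG_i^{-1}$ has a pole at $\zeta$. In that case there is a block lower triangular rational matrix $T_\zeta$ such that $T_\zeta G_0$ is a local unit and the diagonal blocks of $T_\zeta$ are $I-\Pi_i+\Pi_i/t$, where the $\Pi_i$ are constant orthogonal projections.
\end{lemma}
\begin{IEEEproof}
If the $tG_i^{-1}$ have no pole, take $X=V\diag(tG_i^{-1})$. Conversely, given $X$, they are the diagonal blocks of $(G_0V)^{-1}G_0X=V^{-1}X$, and so have no pole.

In that case, the $\mathcal O_\zeta$-module generated by the columns of $G_i$ contains every vector that vanishes at $\zeta$. It therefore equals $\{\xi:\xi(\zeta)\in\im G_i(\zeta)\}$. Let $\Pi_i$ be the orthogonal projection onto $(\im G_i(\zeta))^\perp$. The columns of $I-\Pi_i+t\Pi_i$ generate the same module, so this matrix equals $G_iV_i$ for a local unit $V_i$. Take $T_\zeta=(G_0V\diag(V_i))^{-1}$.
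\end{IEEEproof}

Thus admissibility at infinity says that the diagonal blocks of the triangular form of $P$ have relative degrees at most two. At a finite $\zeta$ it says that their inverses have at most a simple pole, that is, their zeros at $\zeta$ are semisimple.

We next show how to build a controller from local data. The next definition and Lemmas \ref{lem:glue}--\ref{lem:puiseux} apply to both classes.

\begin{definition}\label{def:model}
A rational matrix $T$ is a \emph{local model at} $\zeta\in\Sigma$ if neither $TG_0$ nor $DTD^{-1}-\Pi/t$ has a pole at $\zeta$. Here $D$ is some invertible rational matrix that commutes with every $\Delta$ in the class, and $\Pi=\Pi^*\ge0$ is some constant matrix of rank $\nu_\zeta$.
\end{definition}

Conjugating the coefficients of a local model at $\zeta$ gives one at $\bar\zeta$. We always pair local models in this way, and take the one at infinity real.

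\begin{lemma}\label{lem:glue}
Suppose (\ref{eq:Z}) holds.

1. Given local models $T_\zeta$, $\zeta\in\Sigma$, there is a real-rational $W$ that has no pole in $\Cp\setminus\Sigma$ and is a local model at every $\zeta\in\Sigma$. It can be chosen with $(WG_0)(\infty)=(T_\infty G_0)(\infty)$.

2. Let $W$ be any real-rational matrix with no pole in $\Cp\setminus\Sigma$ that is a local model at every $\zeta\in\Sigma$. For all large $\kappa$,
\begin{equation}\label{eq:U}
U=WG_0+\kappa(s+1)P
\end{equation}
is a unit, and $R=PU^{-1}=[sW+\kappa(s+1)I]^{-1}$ is robustly stable.
\end{lemma}
\begin{IEEEproof}
1. Fix an integer $L\ge1$. Hermite interpolation by a real matrix polynomial in $1/(s+1)$ gives $U_1\in\RH$ with $U_1(0)=0$ and $U_1-T_\zeta G_0=O(t^L)$ at every $\zeta\in\Sigma$. Put $W=U_1G_0^{-1}$. By (\ref{eq:Z}), the only pole of $G_0^{-1}$ in $\Cp\setminus\Sigma$ is a simple one at the origin, and $U_1$ cancels it. For large $L$, the matrix $D(W-T_\zeta)D^{-1}$ has no pole at $\zeta$. So $W$ is a local model with the same $D$ and $\Pi$ as $T_\zeta$.

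2. Clearly $U\in\RH$. Choose a small neighbourhood of each $\zeta\in\Sigma$ in which $D(s)$ is finite and nonsingular for $s\ne\zeta$. There is a constant $\beta$ such that $\|DWD^{-1}-\Pi/t\|\le\beta$ in these neighbourhoods and $\|W\|\le\beta$ on the rest of $\Cp$. On that remaining set put $D=I$. Since $\He(\Pi/t)\ge0$ when $\Re t\ge0$, we have $\He(DWD^{-1})\ge-\beta I$ on $\Cp\setminus\Sigma$.

Take $\kappa>\beta$ such that $\kappa I>\Delta(0)$ for every $\Delta$ in the class. Let $\Delta$ be zero or a member of the class. Then
\[
U-\Delta P=\Xi G_0,\qquad \Xi=W+\kappa I+(\kappa I-\Delta)/s .
\]
We show that $U-\Delta P$ is nonsingular throughout $\Cp$. At $s=0$ it equals the nonsingular matrix $(\kappa I-\Delta(0))P(0)$. For $s\notin\Sigma\cup\{0\}$, $G_0(s)$ is nonsingular and Lemma \ref{lem:pr} gives
\begin{equation}\label{eq:acc}
\He(D\Xi D^{-1})\ge(\kappa-\beta)I>0.
\end{equation}

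Near $\zeta\in\Sigma$ we have $D\Xi D^{-1}=\Pi/t+\Theta$, where $\Theta$ has no pole and $\He\Theta(\zeta)>0$. Let $\Pi_0$ be the orthogonal projection onto $\ker\Pi$. Multiplying on the left by $\Pi_0+t(I-\Pi_0)$ shows that
\[
\lim_{s\to\zeta}t^{\nu_\zeta}\det\Xi=\det(\Pi+\Pi_0\Theta(\zeta)).
\]
If $(\Pi+\Pi_0\Theta(\zeta))\xi=0$, then $\Pi\xi=0$ and $\Pi_0\Theta(\zeta)\xi=0$. Hence $\xi^*\Theta(\zeta)\xi=0$, and $\xi=0$. So the limit is nonzero. Since $\det G_0$ vanishes to order exactly $\nu_\zeta$, the matrix $U-\Delta P$ is nonsingular at $\zeta$.

Thus $U$ and $I-\Delta R=(U-\Delta P)U^{-1}$ are units.
\end{IEEEproof}

We turn to the consequences of robust stability. For $\DE$, let $\LL$ be the space of matrices $\sum_eE_eZ_eE_e^T$ with all $Z_e$ real symmetric, and let $\LL_+$ be the subset obtained with all $Z_e>0$. The cone $\LL_+$ is open in $\LL$ and consists of positive definite matrices. By the normalization, $\LL$ contains all real diagonal matrices, and adding a nonnegative diagonal matrix preserves $\LL_+$. In particular, such matrices lie in the closure of $\LL_+$. For each edge $ab$ of $\Gamma$, the functional $F\mapsto F_{ab}$ is nonzero on $\LL$. For $\DR$, put $\LL=\mathbb RI$ and $\LL_+=(0,\infty)I$.

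Call $G\in\RH$ \emph{spectrally positive} if the eigenvalues of $G(s)Z$ have nonnegative real parts for all $s\in\Cp$ and $Z\in\LL_+$.

\begin{lemma}\label{lem:freq}
If $R$ is robustly stable, then $G=sR$ satisfies
\begin{equation}\label{eq:freq}
\det[I+G(j\omega)(Z+jF)]\ne0
\end{equation}
for all $\omega>0$, $Z\in\LL_+$ and $F\in\LL$. Every $G\in\RH$ with this property is spectrally positive.
\end{lemma}
\begin{IEEEproof}
For $a\in\mathbb R$, $b>0$ and small $\epsilon>0$, the mode
\[
\delta(s)=\frac{\epsilon}{s^2+\epsilon bs/\omega+\omega^2+\epsilon a}
\]
is SNI, and $\delta(j\omega)=1/(a+jb)$. So modes of arbitrarily small DC gain take every value in the open lower half-plane at $j\omega$.

Write $Z=\sum E_eZ_eE_e^T$ and $F=\sum E_eF_eE_e^T$. There are real nonsingular $Y_e$ with $Z_e=Y_eY_e^T$ and $F_e=Y_e\diag(f_{ea})Y_e^T$. Take $\Delta_e=Y_e\diag(\delta_{ea})Y_e^T\in\mathcal N$, where the $\delta_{ea}$ are modes with $\delta_{ea}(j\omega)=\omega f_{ea}-j\omega$. Then $\Delta(j\omega)=-j\omega(Z+jF)$, and (\ref{eq:freq}) follows. For $\DR$, one mode suffices.

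Now apply (\ref{eq:freq}) with $zZ$, $\Re z>0$, in place of $Z+jF$. It shows that $G(j\omega)Z$ has no eigenvalue with negative real part. By conjugation and continuity, this holds on $j\mathbb R\cup\{\infty\}$. Hence $|\tr e^{-kG(s)Z}|\le p$ there for all integers $k\geq0$, and the maximum modulus principle extends the bound to $\Cp$. A matrix whose powers have bounded traces has spectral radius at most one. Applying this to $e^{-G(s)Z}$ proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:puiseux}
Let $G$ be spectrally positive with $\det G\not\equiv0$. Then $\det G(s)\ne0$ for $\Re s>0$. Moreover, for $Z\in\LL_+$ and $\zeta\in j\mathbb R\cup\{\infty\}$, the eigenvalues of $tZ^{-1}G(s)^{-1}$ have finite, real, nonnegative limits as $s\to\zeta$ with $\Re s>0$. In particular, $\det G$ vanishes to order at most $p$ at $\zeta$.
\end{lemma}
\begin{IEEEproof}
Near any $\zeta\in\Cp$, each eigenvalue of $Z^{-1}G^{-1}$ has an expansion $ct^{-\alpha}(1+o(1))$ with $c\ne0$ and $\alpha$ rational. Its real part is nonnegative when $\Re s>0$.

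If $\zeta$ is in the open right half-plane, continuation around $\zeta$ gives $\Re(ce^{-j\alpha\varphi})\ge0$ for all real $\varphi$. Then every $\alpha$ is zero, so $\det G(\zeta)\ne0$. At a boundary point, the same inequality holds for $|\varphi|<\pi/2$. This forces $\alpha\le1$, with $c>0$ if $\alpha=1$.
\end{IEEEproof}

Lemma \ref{lem:puiseux} bounds only eigenvalues. For the class $\DE$, the next two lemmas turn it into a bound on a whole block column.

\begin{lemma}\label{lem:nil}
Let $\Psi\in\mathbb C^{p\times p}$ be such that $Z^{-1}\Psi$ is nilpotent for all $Z\in\LL_+$. Then there are no clusters $i_1,\dots,i_k$, $k\ge1$, for which the blocks $\Psi_{i_1i_2},\dots,\Psi_{i_ki_1}$ are all nonzero.
\end{lemma}
\begin{IEEEproof}
The polynomial identity $\det(Z+\tau\Psi)=\det Z$ holds for $Z\in\LL_+$, and hence for all $Z\in\LL$. Choose $F\in\LL$ with $F_{ab}\ne0$ on every edge of $\Gamma$. Put $Z=F+\diag(z_1,\dots,z_p)$ and compare coefficients in $z$. It follows that every principal minor of $F+\tau\Psi$ is independent of $\tau$.

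Draw an arc $a\to b$ if $F_{ab}+\tau\Psi_{ab}$ is a nonzero polynomial, and mark it if $\Psi_{ab}\ne0$. Loops are allowed. Suppose the stated clusters exist. Each cluster is connected by arcs in both directions, so some directed cycle contains a marked arc. Take a shortest such cycle $a_1\to\dots\to a_\ell\to a_1$, with its last arc marked.

There is no arc $a_g\to a_h$ with $h>g+1$, since it would shorten the cycle. Hence this is the only cycle with vertex set $\{a_1,\dots,a_\ell\}$. Expand the principal minor on this set as a sum over permutations. The chosen cycle contributes a product of nonzero polynomials, at least one of which has degree one. Every other nonzero term is a product over shorter cycles. These have no marked arc, so the term is constant. The minor therefore depends on $\tau$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:col}
Let $G$ be spectrally positive with $\det G\not\equiv0$, and let $\zeta\in\Sigma$. Then some block column of $tG^{-1}$ has no pole at $\zeta$.
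\end{lemma}
\begin{IEEEproof}
For each nonzero block $(G^{-1})_{ki}$, draw an arc $k\to i$. Give it the integer weight $w_{ki}$ for which $t^{w_{ki}}(G^{-1})_{ki}$ has a finite nonzero limit at $\zeta$. If the claim fails, every cluster has an incoming arc of weight at least two. Following these arcs backwards produces a cycle. So the largest mean weight $\lambda$ of a cycle is at least two.

With the weights $w_{ki}-\lambda$, no cycle has positive weight. Let $\sigma_k$ be the largest weight of a walk starting at $k$, including the empty walk. Then
\[
w_{ki}\le\lambda+\sigma_k-\sigma_i .
\]
Summing around a cycle of mean $\lambda$ shows that equality holds on each of its arcs. For real $t>0$, put $D=\diag(t^{\sigma_k}I)$. The limit
\[
\Psi=\lim_{t\downarrow0}t^\lambda DG^{-1}D^{-1}
\]
exists, and its blocks along that cycle are nonzero.

Every $Z\in\LL_+$ commutes with $D$. So the eigenvalues of $Z^{-1}\Psi$ are the limits of those of $t^{\lambda-1}(tZ^{-1}G^{-1})$. They are all zero by Lemma \ref{lem:puiseux}, which contradicts Lemma \ref{lem:nil}.
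\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let the plant (\ref{eq:plant}) be minimal and invertible. For the class $\DE$, the following statements are equivalent:

1. The plant is feedback equivalent to a robustly stable system.

2. Condition (\ref{eq:Z}) holds, and at each $\zeta\in\Sigma$ some ordering of the clusters, which may depend on $\zeta$, is admissible.

3. For some unit $Q$, the law $u=K_0x+Q(s)v$ gives a robustly stable $R$ with the following property. For each $\omega>0$ with $j\omega\notin\Sigma$, there is a scaling $D$ such that
\begin{equation}\label{eq:DNI}
j[DR(j\omega)D^{-1}-(DR(j\omega)D^{-1})^*]>0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Statement 3 clearly implies Statement 1.

\textbf{Sufficiency} (2 implies 3). At $\zeta\in\Sigma$, number the clusters in an admissible order and take $T_\zeta$ from Lemma \ref{lem:local}. Let $r\geq1$ be an integer bounding the order of its pole, and put
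\begin{equation}\label{eq:D}
D=\diag(t^rI,t^{2r}I,\dots,t^{Nr}I),\quad \Pi=\diag(\Pi_i).
\end{equation}
Conjugation by $D$ removes the poles below the block diagonal. Also, $\det T_\zeta=t^{-\operatorname{rank}\Pi}$ and $T_\zeta G_0$ is a local unit, so $\Pi$ has rank $\nu_\zeta$. Thus $T_\zeta$ is a local model. Apply Lemma \ref{lem:glue} and take $Q=U^{-1}$. For $\Delta=0$ we have $\Xi=(sR)^{-1}$, so (\ref{eq:acc}) gives (\ref{eq:DNI}).

\textbf{Necessity} (1 implies 2). Write $R=PQ$ and $G=sR=G_0Q$. By Lemmas \ref{lem:freq} and \ref{lem:puiseux}, $\det G=s^p\det P\det Q$ has no zero with $\Re s>0$, and vanishes to order at most $p$ at the origin. This proves (\ref{eq:Z}).

Each principal minor of $G^{-1}+\theta I$ is a monic polynomial in $\theta$. Hence we can choose $\theta>0$ such that none is identically zero in $s$. Since $I$ is in the closure of $\LL_+$, spectral positivity shows that $I+\theta G$ is a unit. Put
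\[
\tilde G=(G^{-1}+\theta I)^{-1}=G_0\tilde Q,\qquad \tilde Q=Q(I+\theta G)^{-1}.
\]
Then $\tilde Q\in\RH$. By Jacobi's identity for the minors of an inverse, no principal minor of $\tilde G$ is identically zero. Moreover,
\[
(I+\theta G)(I+\tilde G(Z+jF))=I+G(\theta I+Z+jF).
\]
So $\tilde G$ satisfies (\ref{eq:freq}) and is spectrally positive.

Let $S$ be a nonempty set of clusters, and let $Z_e\to0$ for every $E_e$ supported outside $S$. By continuity of eigenvalues, the principal submatrix $\tilde G_{SS}$ is spectrally positive for the remaining $E_e$.

Fix $\zeta\in\Sigma$. By Lemma \ref{lem:col}, there is $i\in S$ such that block column $i$ of $t\tilde G_{SS}^{-1}$ has no pole at $\zeta$. Extend this column by zeros outside $S$, and call it $X_i$. Block $i$ of $\tilde GX_i$ is $tI$, and its other blocks in $S$ are zero.

Start with $S$ equal to the set of all clusters. Place $i$ last among the members of $S$, remove it from $S$, and repeat. In the resulting order, $X=\tilde Q[X_1\ \cdots\ X_N]$ satisfies Definition \ref{def:adm}.
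\end{IEEEproof}

\begin{remark}
Statement 2 does not involve $\gamma$, and it involves the normalized $E_e$ only through the clusters. For one cluster, it says that the plant has relative degrees at most two, is weakly minimum phase, and has no zero at the origin. These are the conditions of \cite{SPV}, where the last one is an assumption. They therefore remain necessary for sparse uncertainty whenever $\Gamma$ is connected.
\end{remark}

\begin{remark}
No search over orderings is needed. Say that $i$ can be last in $S$ if, for some $X_i$ over $\mathcal O_\zeta$, block $i$ of $G_0X_i$ is $tI$ and its other blocks in $S$ vanish. Since $t^{\nu_\zeta}G_0^{-1}$ has no pole, it suffices to solve these equations modulo $t^{\nu_\zeta}$. This is a linear system in at most $p^2\nu_\zeta$ unknowns. If $i$ can be last in $S$, it can be last in every subset that contains it. So an admissible ordering exists exactly when repeatedly removing any cluster that can be last exhausts the clusters. This takes at most $N^2$ linear systems per point of $\Sigma$.
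\end{remark}

The dynamic factor $Q$ can be dispensed with when one ordering works everywhere.

\begin{theorem}\label{thm:static}
Suppose Statement 2 of Theorem \ref{thm:main} holds with the same ordering at every $\zeta\in\Sigma$. Then a static law $u=K_xx+K_vv$, with $K_v$ nonsingular and $A+BK_x$ Hurwitz, gives a robustly stable $R$ that is block triangular with NI diagonal blocks. In particular, for a minimum phase plant, a static solution exists whenever any solution does.
\end{theorem}
\begin{IEEEproof}
Take the $T_\zeta$ from Lemma \ref{lem:local}. Let $W$ be the sum, over $\zeta\in\Sigma$, of the terms with negative powers of $t$ in the Laurent expansion of $T_\zeta$ at $\zeta$. Then $W$ is real-rational and block lower triangular, and all its poles lie in $\Sigma$. The difference $W-T_\zeta$ is block lower triangular with no pole at $\zeta$. So $W$ is a local model at $\zeta$ with the data (\ref{eq:D}). Lemma \ref{lem:glue} gives a unit $U$ and a robustly stable, block triangular $R=PU^{-1}$. Its diagonal blocks are NI by (\ref{eq:acc}) and continuity.

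Let $\Lambda$ be as in Lemma \ref{lem:hh}, so that $P\Lambda$ is polynomial. By (\ref{eq:U}), the finite poles of $U\Lambda$ can only lie in $\Sigma$. But $U$ has no pole there, so $U\Lambda$ is polynomial. Take $K,K_v$ from Lemma \ref{lem:hh} and put $K_x=K_0+K$. The closed-loop transfer matrix is $PU^{-1}$. Its characteristic polynomial is $\det(sI-A_0)\det(K_vU(s))$, which has no zero with $\Re s\ge0$. Finally, a minimum phase plant has $\Sigma=\{\infty\}$.
\end{IEEEproof}

\section{FEEDBACK EQUIVALENCE UNDER A REPEATED SNI BLOCK}\label{sec:rep}
Every matrix commutes with the members of $\DR$. This allows excess relative degree to be shared among the channels.

\begin{theorem}\label{thm:rep}
Let the plant (\ref{eq:plant}) be minimal and invertible. It is feedback equivalent to a robustly stable system for $\DR$ if and only if (\ref{eq:Z}) holds, every imaginary zero has algebraic multiplicity at most $p$, and
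\[
(r_1+\dots+r_p)/p\le2 .
\]
The controller can then be taken as $u=K_0x+Q(s)v$, with $Q$ a unit.
\end{theorem}
\begin{IEEEproof}
Given (\ref{eq:Z}), the other two conditions say that $\nu_\zeta\le p$ for all $\zeta\in\Sigma$.

\textbf{Sufficiency.} Let $k_1,\dots,k_\ell$ be the positive exponents in the Smith form of $G_0$ at $\zeta$. Their sum is $\nu_\zeta\le p$. Let $J_k$ be the $k\times k$ lower shift matrix. The Smith form of $tI+J_k$ is $\diag(1,\dots,1,t^k)$. Hence
\[
J=\diag(tI+J_{k_1},\dots,tI+J_{k_\ell},I_{p-\nu_\zeta})
\]
has the same Smith form as $G_0$, and $G_0=YJV$ for local units $Y,V$. Put $T_\zeta=YJ^{-1}Y^{-1}$, so that $T_\zeta G_0=YV$. The matrix $J^{-1}$ is lower triangular with a pole of order at most $p$. Therefore $T_\zeta$ is a local model with
\[
D=\diag(t^p,t^{2p},\dots,t^{p^2})Y^{-1},\quad\Pi=\diag(I_{\nu_\zeta},0).
\]
Apply Lemma \ref{lem:glue} and take $Q=U^{-1}$.

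\textbf{Necessity.} By Lemmas \ref{lem:freq} and \ref{lem:puiseux}, $\det(sR)=s^p\det P\det Q$ has no zero with $\Re s>0$. It vanishes to order at most $p$ at the origin and at each point of $\Sigma$. Since $Q\in\RH$, the conditions follow.
\end{IEEEproof}

\section{CONTROL OF SYSTEMS WITH STRUCTURED SNI UNCERTAINTY}\label{sec:control}
The law (\ref{eq:ctrl}) is natural when the blocks are outer controllers whose outputs are known. For unmodelled dynamics, consider instead
\begin{equation}\label{eq:unc}
\dot x=Ax+B(u+w),\quad y=Cx,\quad w=\Delta y,
\end{equation}
where $w$ is not measured. We call (\ref{eq:unc}) \emph{robustly stabilizable} if one proper real-rational controller $u=K(s)x$ makes it internally stable for $\Delta=0$ and for all $\Delta\in\DE$. We treat the case $CB=0$, which arises with force inputs and position outputs.

\begin{lemma}\label{lem:sym}
Let $\Phi$ be a real square matrix such that $\det(\Phi+\diag z)\ne0$ whenever all $z_a$ have positive imaginary part. Then $\Phi_{ab}\Phi_{ba}\ge0$ for all $a,b$. If $\Phi$ is irreducible, then $D\Phi D^{-1}$ is symmetric for some positive diagonal $D$.
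\end{lemma}
\begin{IEEEproof}
Let $z$ be real, with $X=(\Phi+\diag z)^{-1}$ defined, and let $a\ne b$. Adding $\eta_a,\eta_b$ to $z_a,z_b$ multiplies the determinant by
\[
(1+\eta_aX_{aa})(1+\eta_bX_{bb})-\eta_a\eta_bX_{ab}X_{ba}.
\]
By Hurwitz's theorem, this is nonzero when $\eta_a,\eta_b$ are in the open upper half-plane. If $X_{ab}X_{ba}=-\rho^2$ with $\rho>0$, it vanishes at $\eta_c=-1/(X_{cc}+j\rho)$, $c=a,b$. Hence $X_{ab}X_{ba}\ge0$. If all $z_c$ equal $\xi\to\infty$, then $\xi^2X_{ab}\to-\Phi_{ab}$. This gives the first claim.

Now let $\Phi$ be irreducible. The entries $f_{ab}(z)$ of the adjugate of $\Phi+\diag z$ have degree at most one in each variable, and $f_{ab}f_{ba}\ge0$ for all real $z$. They are nonzero polynomials. Indeed, take a shortest path from $a$ to $b$ in the digraph of $\Phi$. In $f_{ab}$, the product of the variables off this path has as coefficient, up to sign, the product of the entries along it.

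An irreducible factor $\psi$ of $f_{ab}$ occurs in it only once, and has the form $\psi_1z_c+\psi_0$, where $\psi_0$ and $\psi_1\ne0$ do not involve $z_c$. Suppose $\psi$ does not divide $f_{ba}$. Then it does not divide $f_{ab}f_{ba}/\psi$, which is therefore nonzero at some real point of the graph $z_c=-\psi_0/\psi_1$. The product $f_{ab}f_{ba}$ changes sign there, which is impossible. The same argument applies with $a$ and $b$ exchanged. Thus $X_{ab}=\theta_{ab}X_{ba}$ for constants $\theta_{ab}>0$, with $\theta_{aa}=1$.

Differentiate this identity, using $\partial X_{ab}/\partial z_c=-X_{ac}X_{cb}$. The result is $\theta_{ab}=\theta_{ac}\theta_{cb}$. With $D=\diag(\theta_{1a}^{1/2})$, the matrix $DXD^{-1}$ is then symmetric, and so is $D\Phi D^{-1}$.
\end{IEEEproof}

\begin{theorem}\label{thm:unmeasured}
Let $(A,B,C)$ be minimal and invertible with $CB=0$, and put $H=CAB$. Then (\ref{eq:unc}) is robustly stabilizable if and only if the following conditions hold:

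1. Condition (\ref{eq:Z}) holds, and some ordering is admissible at each finite $\zeta\in\Sigma$.

2. The clusters can be collected into ordered groups so that $H$ is block lower triangular with respect to the groups, and each diagonal block $H_g$ has the following property: $D_gH_gD_g^{-1}$ is symmetric positive definite for some positive diagonal $D_g$ that is constant on each cluster.

If these conditions hold and the plant is minimum phase, one may use $u=-[H^{-1}CA^2+\kappa C(A+I)]x$ for any sufficiently large $\kappa$.
\end{theorem}
\begin{IEEEproof}
Since $CB=0$, we have $P=Hs^{-2}+O(s^{-3})$.

\textbf{Sufficiency.} Here $\nu_\infty=p$. Number the groups $g=1,2,\dots$. Then $T_\infty=sH^{-1}$ is a local model at infinity, with $D=\diag(t^gD_g)$ and $\Pi=\diag(D_gH_g^{-1}D_g^{-1})$. At the finite points, use the local models from the proof of Theorem \ref{thm:main}. Lemma \ref{lem:glue} gives a unit $U$ with $U(\infty)=I+\kappa CB=I$. Let $B^+$ be a left inverse of $B$, and put
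\[
K(s)=K_0+(I-U(s))B^+(sI-A_0).
\]
This controller is proper and stable. The closed loop consists of the stable system $(sI-A_0)^{-1}B$ with the stable feedback $K-K_0+\Delta C$. Its return difference is the unit $U-\Delta P$, so it is internally stable.

If the plant is minimum phase, take $W=sH^{-1}$ in (\ref{eq:U}). Since $CA_0=CA$ and $CA_0^2=CA^2+HK_0$, we get
\[
U=I+[K_0+H^{-1}CA^2+\kappa C(A+I)](sI-A_0)^{-1}B.
\]
So the stated static law also has return difference $U-\Delta P$.

\textbf{Necessity.} The nominal transfer matrix from $w$ to $y$ is $R=PQ$, where $Q\in\RH$ maps $w$ to $u+w-K_0x$. Thus $Q(\infty)=I$ and $\det R\not\equiv0$. Condition 1 follows from Theorem \ref{thm:main}.

Let $G=sR=H/s+O(s^{-2})$. By Lemmas \ref{lem:freq} and \ref{lem:puiseux}, $\det G$ vanishes to order at most $p$ at infinity, so $H$ is nonsingular. Put $M=H^{-1}$. Lemma \ref{lem:puiseux}, with $Z\to I$, also shows that the eigenvalues of $M$ are real and positive.

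Let $Z\in\LL_+$ and $F\in\LL$. By (\ref{eq:freq}), $\det[I+\omega G(j\omega)(\eta Z+jF)]\ne0$ for $\Re\eta>0$. As $\omega\to\infty$, this tends to $\det H\det(M+F-j\eta Z)$, a nonzero polynomial in $\eta$. By Hurwitz's theorem, the real matrix $Z^{-1}(M+F)$ has no eigenvalue in the open upper half-plane, so all its eigenvalues are real. By continuity, this also holds for positive diagonal $Z$. Since $\LL$ contains the real diagonal matrices, $M+F$ satisfies the hypothesis of Lemma \ref{lem:sym} for every $F\in\LL$.

On an edge $ab$ of $\Gamma$, the entry $F_{ab}=F_{ba}$ takes every real value $f$. The inequality $(M_{ab}+f)(M_{ba}+f)\ge0$ therefore gives $M_{ab}=M_{ba}$.

Choose $F$ with $M_{ab}+F_{ab}\ne0$ on every edge. The strongly connected components of the digraph of $M+F$ are then unions of clusters. Take them as the groups, ordered so that $M+F$, and hence $M$, is block lower triangular. The determinant factors over the groups, so Lemma \ref{lem:sym} gives $D_g$ with $D_g(M_g+F_g)D_g^{-1}$ symmetric. On each edge of $\Gamma$, the two entries of $M+F$ are equal and nonzero. So $D_g$ is constant on clusters and commutes with $F_g$. Hence $D_gM_gD_g^{-1}$ is symmetric with positive eigenvalues. Inverting gives Condition 2.
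\end{IEEEproof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}
In this section, $g=1/(s+1)$. The term \emph{diagonal uncertainty} refers to $\DE$ with the standard basis vectors as the $E_e$.

\emph{Example 1 (High relative degree).} Let $P=g^2I+gJ_p$, $p\ge2$, where $J_p$ is the lower shift matrix. This plant has no finite zeros, and its relative degrees are $1,\dots,1,p+1$. By \cite{SPV}, it cannot be made NI. For diagonal uncertainty, the natural ordering is admissible, so Theorem \ref{thm:static} applies. For $p=2$, adding one scalar uncertainty with $E_3=[1\ \ {-1}]^T$ merges the two clusters. By Theorem \ref{thm:main}, the problem then has no solution.

\emph{Example 2 (Averaging).} Let $P=\diag(g,g^3)$. The second row of $G_0$ is $O(t^2)$ at infinity, so no ordering is admissible for diagonal uncertainty. The average relative degree is two, so Theorem \ref{thm:rep} applies. Explicitly, the unit
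\[
Q=\epsilon\begin{bmatrix}2g&1\\-1&0\end{bmatrix}
\]
gives $\det(I-\delta PQ)=(1-\epsilon\delta g^2)^2$. Since $g^2$ is NI, the loop is robustly stable for $0<\epsilon<1/\gamma$.

\emph{Example 3 (Static feedback can fail).} Consider diagonal uncertainty and a minimal realization of $(s\Omega)^{-1}$, where
\[
\Omega=\begin{bmatrix}s&s^2\\1+s\phi^2&\phi\end{bmatrix},\qquad
\phi=\frac{s}{s^2+1}+\frac{s}{s^2+4}.
\]
The finite zeros of the plant are the finite poles of $s\Omega$. So (\ref{eq:Z}) holds and $\Sigma=\{\pm j,\pm2j,\infty\}$. At each point of $\Sigma$, $\det\Omega=s\phi-s^2-s^3\phi^2$ has a double pole. Hence $\Omega^{-1}$ has no pole there, and $G_0$ equals $\Omega^{-1}$ times a local unit.

At infinity, the first column of $t\Omega$ has no pole and $(\Omega^{-1})_{22}$ has a simple zero. So the ordering $(2,1)$ is admissible. At the finite points, the second column of $t\Omega$ has no pole and $(\Omega^{-1})_{11}$ has a simple zero. So $(1,2)$ is admissible. By Theorem \ref{thm:main}, a dynamic solution exists.

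Suppose a static solution exists. Then $W=(sR)^{-1}=V\Omega$, where $V=K_v^{-1}[I-K_x(sI-A)^{-1}B]$ is a local unit at each point of $\Sigma$. Apply Lemma \ref{lem:puiseux} to the trace and determinant of $tZ^{-1}W$, for all positive diagonal $Z$. It shows that $tW_{11}$, $tW_{22}$ and $t^2W_{12}W_{21}$ have finite real limits at each point of $\Sigma$.

Let $\zeta=j\omega\in\Sigma$ be finite, so that $t\phi\to1/2$. The limit of $tW_{11}$ is finite only if $V_{12}(\zeta)=0$. Hence $W_{12}$ has no pole at $\zeta$, and $V_{22}(\zeta)\ne0$. The limit of $tW_{22}$ shows that $V_{22}(\zeta)$ is real. Since $t^2W_{21}\to j\omega V_{22}(\zeta)/4$, it follows that $\Re W_{12}(j\omega)=0$.

At infinity, the limit of $tW_{22}$ forces $V_{21}(\infty)=0$, so $V_{11}(\infty)\ne0$. Static feedback creates no new zeros, so $sW$ has no finite pole outside $\Sigma$. Therefore
\[
W_{12}=c_2s^2+c_1s+c_0+c_{-1}/s,
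\]
with real coefficients and $c_2=V_{11}(\infty)\ne0$. But then $\Re W_{12}(j\omega)=c_0-c_2\omega^2$ cannot vanish at both $\omega=1$ and $\omega=2$. So there is no static solution.

\emph{Example 4 (Unmeasured uncertainty).} Let
\[
\ddot y=\begin{bmatrix}2&1\\h&2\end{bmatrix}(u+w),\qquad h\ne4 .
\]
By Theorem \ref{thm:unmeasured}, this system is robustly stabilizable against one full SNI block exactly when $h=1$. Against diagonal uncertainty, it is robustly stabilizable exactly when $0\le h<4$.

\section{CONCLUSION}\label{sec:con}
For minimal, square, invertible linear plants, we have characterized feedback equivalence to a system that is stable under structured SNI uncertainty. The bound of two on the relative degree persists in a form that depends on the structure. It applies to every relative degree for one cluster, to the diagonal blocks of a triangular form for several clusters (Theorem \ref{thm:main}), and to the average for a repeated scalar (Theorem \ref{thm:rep}). Theorem \ref{thm:unmeasured} settles robust stabilization against independent blocks without measurement of the uncertainty when $CB=0$. That problem for $CB\ne0$ is not solved here, nor are structures that combine repeated blocks with other blocks.

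\end{document}
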